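# Optimal Mistake Bounds for Combining Specialists: Results With and Without a Limit on Running Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies prediction from an unbounded pool of specialists, of which at most $n$ speak on each example. Some $r$ specialists never err, and at least one of these always speaks. Blum (1997) proved a mistake bound of $2r\log_{3/2}(3n)$ for this problem. We lower it to $r\log_2 n$, which is exactly optimal whenever $n$ is a power of two. Up to rounding, the same bound can be met with high probability in time $\mathrm{poly}(n)\cdot O(\log n)^{2r}$ per example. We also show that a linear-time variant of Winnow makes at most $r(\log_2 n+\log_2\log_2 n)$ mistakes, and that the second term is the price of efficiency. Under the random CSP hypothesis of Barak, Kindler and Steurer, no deterministic polynomial-time learner can reduce even its coefficient. Against fractional sets of specialists, the same lower bound holds without any hypothesis.

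**Keywords:** Winnow, Specialists, Mistake bounds, Infinite attribute model

## 1. Introduction

A *specialist* is a prediction rule that may abstain. Blum (1997) adapted Winnow (Littlestone, 1988) to combine such rules in a calendar scheduling task, and analyzed the result in the infinite attribute model (Blum, 1992; Blum et al., 1995). His Theorem 3 gives a bound of $2r\log_{3/2}(3n)$ mistakes, whatever the size of the pool.

Specialists have since been studied under general loss functions (Freund et al., 1997; Blum and Mansour, 2007) and in growing pools (Mourtada and Maillard, 2017). The bounds in that work depend on a prior or on the total number of specialists seen. We know of no published improvement of Blum's theorem in terms of $n$ and $r$ alone, but one can be extracted from known methods. Running the Bayesian update of Freund et al. on mistakes only, with $n$ newcomers admitted at each mistake, gives $r(\log n+\log\log n+O(1))$. We take this as the bound to beat. (Logarithms are base 2 unless another base is shown.)

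We make three contributions. First, we remove every lower-order term and obtain the optimal bound $r\log n$. Second, we show how to reach that bound without examining $n^r$ hypotheses. Third, we identify the first two terms of the best bound attainable in polynomial time, assuming that random constraint satisfaction problems are hard to refute.

### 1.1. Summary

Table 1 lists the upper bounds. Its third column uses $n=561$, the number of specialists that speak on each example in Blum's large feature set.

*Table 1.* Worst-case mistake bounds. The last one holds with high probability.

| Algorithm | Mistakes | At $n=561$ | Operations per example |
|---|---|---|---|
| Winnow-Specialist (Blum, 1997) | $\approx r(3.42\log n+5.42)$ | $\approx 36.6r$ | $O(n)$ |
| Winnow-Plus-One (Theorem 3) | $r(\log n+\log\log n)$ | $\approx 12.3r$ | $O(n)$ |
| Explanation-Vote (Theorem 1) | $r\log n$ | $\approx 9.1r$ | $n^{O(r)}$ |
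| Sampled-Vote (Theorem 2) | $\lceil r\log n\rceil$ | $\approx 9.1r$ | about $\mathrm{poly}(n,r)(17\log n)^{2r}$ |

Theorems 4 and 5 give lower bounds of $r(\log n+(1-o(1))\log\log n)$. The first applies to learners that compete with weight vectors, as is usual in the analysis of multiplicative algorithms. The second applies to polynomial-time learners, and is our only conditional result.

## 2. The learning problem

Examples arrive one at a time. On each, at most $n\ge2$ specialists are *awake*, and each of these predicts a label from an arbitrary set. The learner sees their names and predictions, makes its own prediction, and is then told the correct label.

A set $S$ of specialists *explains* a list of labeled examples if, on each example, some member of $S$ is awake and every awake member of $S$ is correct. An explanation is *minimal* if no proper subset of it is an explanation. The assumption of Blum's theorem is that the whole sequence has an explanation of size at most $r$.

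We also use a weaker assumption. A *fractional explanation* gives weights $u_i\ge0$ to specialists that never err, so that the awake weight is at least 1 on every example. Its size is $\sum_i u_i$. An ordinary explanation is the case $u_i\in\{0,1\}$.

## 3. Description of the algorithms

All three algorithms change their state only after a mistake. The first two know $n$ and $r$, and store the examples on which they have erred.

### 3.1. Explanation-Vote: combining explanations

Let
$$Z=\sum_S n^{-|S|},$$
where $S$ ranges over the minimal explanations of the stored list that have size at most $r$. Given a new example, let $Z^y$ be the value that $Z$ would take if the example were stored with label $y$. The algorithm predicts a label with the largest $Z^y$.

This is a weighted Halving algorithm whose hypotheses are extended only when they fall silent. The counting behind it is that of Berge's procedure for listing minimal transversals (Berge, 1989), and of Gyárfás's bound on their number (see Jukna, 2011).

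### 3.2. Sampled-Vote: estimating the vote

Computing $Z^y$ directly may involve $n^r$ sets. Instead we can estimate it by importance sampling, in the spirit of Karp and Luby (1983). The samples are drawn according to a rounded version of the Bayesian weights of Freund et al. (1997).

The algorithm keeps a number $Q$ and an integer weight $v_i$ for each specialist, all initially 1. On a new example, let $p_y$ be the fraction of the awake weight that predicts $y$. Only labels with $p_y>0$ are considered. Storing the example with label $y$ has three effects:

- $Q$ becomes $Q^y=p_yQ$.
- Each specialist that predicted $y$ gets weight $\lceil v_i/p_y\rceil$.
- Every other awake specialist gets weight 0.

The algorithm computes an estimate $\widehat Z^y$ of $Z^y$, as specified in the proof of Theorem 2, and predicts a label maximizing $\widehat Z^y+Q^y/4$. The term $Q^y/4$ is included because the sampling error is proportional to $Q^y$.

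### 3.3. Winnow-Plus-One: a linear-time rule

Every specialist starts with weight 1. The algorithm predicts a label with the largest awake weight. After a mistake, each correct awake specialist has its weight changed from $w$ to $2w+1$, and each incorrect one is reset to 1. Only weights above 1 need to be stored, and neither $n$ nor $r$ needs to be known.

This is a sharpened form of the mistake-driven Bayesian rule mentioned in the introduction. Its analysis borrows Blum's idea of accounting only for specialists whose weight has risen above the initial value.

## 4. Theoretical results

### 4.1. Mistake bounds

We first describe the move on which all our lower bounds are built. A *bundle* is a set of specialists whose size is a power of two. To *play* some disjoint bundles, each of size at least 2, the adversary wakes exactly their members and has half of each bundle predict 0 and half predict 1. It announces a label in $\{0,1\}$ that makes the learner wrong, and removes the incorrect half of each bundle. A bundle of size $2^j$ lasts for $j$ plays. It leaves one *survivor*, which was awake and correct in all of them.

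**THEOREM 1** *(The optimal bound) Explanation-Vote makes at most $r\log n$ mistakes on any sequence with an explanation of size at most $r$. Every deterministic learner makes at least $r\lfloor\log n\rfloor$ mistakes on some such sequence.*

**Proof:** We claim that for any stored list and any new example,
$$\sum_y Z^y\le Z. \tag{1}$$
Let $S'$ be a set counted in $Z^y$. It contains a minimal explanation $S$ of the old list. Choose one, and charge the pair $(y,S')$ to it.

If some member of $S$ is awake on the new example, then $S$ already explains the extended list, so $S'=S$. The awake member determines $y$. Thus such an $S$ is charged at most once, by a set of its own weight.

Otherwise, minimality gives $S'=S\cup\{i\}$ for an awake specialist $i$ that predicts $y$. Since $i$ determines $(y,S')$, such an $S$ is charged at most $n$ times, each time by a set of weight $n^{-|S|-1}$. This proves (1).

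On a mistake, the correct label has no more of the vote than the predicted label. So by (1), the new $Z$ is at most half the old one. Initially $Z=1$, because the empty set is the only minimal explanation. At all times $Z\ge n^{-r}$, because the true explanation contains a minimal explanation of the stored list. Hence there are at most $r\log n$ mistakes.

For the lower bound, take $r$ disjoint bundles of size $2^{\lfloor\log n\rfloor}$ and play each alone until one member is left. The $r$ survivors explain the sequence. □

**THEOREM 2** *(Sampling) Let $0<\delta<1$. On any sequence with an explanation of size at most $r$, Sampled-Vote makes at most $\lceil r\log n\rceil$ mistakes with probability at least $1-\delta$. Its time on the $t$-th example is $\mathrm{poly}(n,r)\,(17\log n)^{2r}\log(2t/\delta)$.*

**Proof:** Let $M_0=\lceil r\log n\rceil+1$, and consider the run up to mistake number $M_0$. (Should that mistake occur, the algorithm predicts arbitrarily afterwards.) Members of the true explanation keep positive weight, so the correct label always has $p_y>0$.

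We need two facts about the weights. First, every explanation $S$ of the stored list satisfies
$$Q\prod_{i\in S}v_i\ge1. \tag{2}$$
Indeed, storing an example multiplies $Q$ by $p_y$, multiplies some weight in $S$ by at least $1/p_y$, and lowers no weight in $S$.

Second, let $V$ be the total weight of the specialists that are awake in some stored example. Every minimal explanation consists of such specialists. Storing an example adds at most $n$ to $V$ through newcomers and at most $n$ through rounding. So $V\le2nM_0$.

Now fix a label $y$, and let $v_i$ and $V$ denote the values after tentatively storing the new example with that label. For each $j=1,\dots,r$, draw $i_1,\dots,i_j$ independently from the specialists counted in $V$, with probabilities $v_i/V$. If they are distinct and form a minimal explanation of the extended list, set
$$X_j=\frac{(V/n)^j}{j!\,v_{i_1}\cdots v_{i_j}}.$$
Otherwise set $X_j=0$. Each minimal explanation of size $j$ contributes exactly $n^{-j}$ to the expectation of $X_j$. So $X=\sum_jX_j$ has mean $Z^y$. By (2), and since $r\le M_0\le 3r\log n$,
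$$0\le X\le Q^y\sum_{j=1}^r\frac{(2M_0)^j}{j!}\le Q^y\left(\frac{2eM_0}{r}\right)^r\le Q^y(17\log n)^r.$$

Put $\eta=1/(3M_0)$. Let $\widehat Z^y$ be the average of $O(M_0^2(17\log n)^{2r}\log(2nt/\delta))$ independent copies of $X$. By Hoeffding's inequality, $|\widehat Z^y-Z^y|\le\eta Q^y/4$ except with probability $\delta/(2nt^2)$. There are at most $n$ labels per example, so with probability at least $1-\delta$ all estimates are this accurate. Assume that they are.

Let $\Phi=Z+Q/4$ and $\Phi^y=Z^y+Q^y/4$. By (1) we have $\sum_y\Phi^y\le\Phi$, and each $\Phi^y$ is estimated within a factor $1\pm\eta$. If the algorithm predicts $y'$ and the correct label is $y\ne y'$, then
$$(1-\eta)\Phi^y\le(1+\eta)\Phi^{y'}\le(1+\eta)(\Phi-\Phi^y).$$
Thus $\Phi^y\le(1+\eta)\Phi/2$. Initially $\Phi=5/4$. After $M_0$ mistakes we would have
$$n^{-r}\le\Phi\le\tfrac54e^{1/3}2^{-M_0}\le\tfrac58e^{1/3}n^{-r}<n^{-r},$$
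which is impossible. □

In particular, the running time is polynomial when $r=O(\log n/\log\log n)$. For general $r$ we have the following.

**THEOREM 3** *(Linear time) Winnow-Plus-One makes at most $r(\log n+\log\log n)$ mistakes on any sequence with a fractional explanation of size at most $r$.*

**Proof:** Call $w-1$ the *excess* of a specialist of weight $w$. Consider a mistake on which the awake weight is $a$. Before the update, the awake excess is at least $a-n$. After it, the awake excess is twice the weight that predicted correctly, and so is at most $a$. Hence the total excess after $M\ge1$ mistakes is at most $nM$.

Let $u$ be the fractional explanation. By truncating, we may assume that every $u_i\le1$. Let $c_i$ be the number of mistakes on which $i$ was awake, so that $\sum_iu_ic_i\ge M$. A specialist that never errs has excess $2^{c_i+1}-2$. We apply Jensen's inequality, placing any unused weight $r-\sum_i u_i$ at $c=0$:
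$$nM\ \ge\ \sum_iu_i(2^{c_i+1}-2)\ \ge\ r(2^{M/r+1}-2).$$
So the strictly increasing function $f(x)=(2^{x+1}-2)/x$ satisfies $f(M/r)\le n$.

It remains to check that $f(\log n+\log\log n)\ge n$. This is equivalent to $n(\log n-\log\log n)\ge2$. Equality holds at $n=2$. For $n\ge3$, use the fact that $x-\log x>0.9$ for all $x>0$. □

### 4.2. An adversary that hides its choices

Why should a fast learner pay the extra $\log\log n$? Suppose the adversary starts nearly $\log n$ bundles for each relevant specialist, and only at the end makes the learner find out which one was real. That last search is worth nearly $\log\log n$ mistakes. The difficulty is that the examples spent on the decoys must be explained too. We will have helper specialists explain them, almost without overlap and without showing which bundles they skipped.

Let
$$\mu=\log n+\log\log n-5\log\log\log n.$$
From here on $n$ exceeds a sufficiently large absolute constant. Set
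$$J=\lfloor\log n\rfloor-1,\qquad L=\lceil\log J\rceil,\qquad K=8L^3,\qquad K_0=K-K/L.$$
Let $\Lambda=2^\ell$ be the largest power of two with $K\Lambda L\le J/2$, and set
$$k=K\Lambda,\qquad k'=k-K_0,\qquad D=k'/2+2,\qquad N=4^Kk^{11},\qquad h=J-3K.$$
Since $\Lambda>J/(32L^4)$, for large $n$ we have
$$2\le\ell\le L,\qquad D\ell\le h,\qquad 2N2^h\le2^J,\qquad \mu+2\le J+\ell-11\le 2J. \tag{3}$$

The helpers come from the next lemma. Its last step repairs a nearly pairwise independent distribution, an idea used in another form by Alon et al. (2003).

**LEMMA 1** *There is a list $\mathcal T$ of $N$ subsets of $[k]=\{1,\dots,k\}$, each of size $D$, with the following property. For every $H\subseteq[k]$ of size $K_0$ there is a random set $Y_H\subseteq[k]\setminus H$, always contained in some member of $\mathcal T$, such that for all distinct $s,s'\notin H$,*
$$\Pr[s\in Y_H]=\tfrac12,\qquad \Pr[s,s'\in Y_H]=\tfrac14.$$

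**Proof:** Choose the $N$ sets independently and uniformly, and fix $H$. A set avoids $H$ with probability at least $((k'-D)/k)^{K_0}\ge4^{-K}$. So at least $k^{11}/2$ of the sets avoid $H$, except with probability $e^{-k^{11}/8}$.

The sets that avoid $H$ are independent uniform $D$-subsets of $[k]\setminus H$. Let $f_s$ be the fraction of them containing $s$, and $f_{ss'}$ the fraction containing both $s$ and $s'$. Put $\xi=1/(4k^4)$. By Hoeffding's inequality, except with a further probability $2k^2e^{-k^3/16}$, all distinct $s,s'\notin H$ satisfy
$$\left|f_s-\frac D{k'}\right|\le\xi,\qquad \left|f_{ss'}-\frac{D(D-1)}{k'(k'-1)}\right|\le\xi.$$
There are at most $2^k$ choices of $H$, so some list satisfies these estimates for all of them. Fix such a list.

Let $a_1=\frac12-2k\xi=\frac12(1-k^{-3})$ and $a_2=\frac14-\xi=\frac14(1-k^{-4})$, and define
$$\kappa=\frac{a_2}{a_1}\cdot\frac{k'-1}{D-1},\qquad \gamma=\frac{a_1^2}{a_2}\cdot\frac{k'(D-1)}{D(k'-1)}.$$
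We have $\kappa\le1$, because $a_2/a_1\le\frac12+\frac1k\le\frac{D-1}{k'-1}$. We have $\gamma\le1-k^{-2}$, because $a_1^2\le a_2$ and the second factor equals $1-\frac{k'-D}{D(k'-1)}$.

With probability $\gamma$, form $Y_H$ by picking a random member of $\mathcal T$ that avoids $H$ and keeping each of its elements independently with probability $\kappa$. This contributes $\gamma\kappa f_s=a_1\pm\xi$ to the probability of each element, and $\gamma\kappa^2f_{ss'}=a_2\pm\xi$ to that of each pair.

Each pair now falls short of $1/4$ by an amount in $[0,2\xi]$. Assign that amount to the outcome $Y_H=\{s,s'\}$. Each element then falls short of $1/2$ by an amount in $[0,3k\xi]$. Assign that amount to the outcome $Y_H=\{s\}$. These small sets lie in members of $\mathcal T$, since $f_{ss'}>0$. They use probability at most $4k^2\xi=k^{-2}\le1-\gamma$. Assign whatever remains to the empty set. □

We now describe the adversary, for an integer $m\ge1$ and a deterministic learner.

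There are $mK$ *groups*, each consisting of $\Lambda$ *slots*. Each slot has a *main bundle* of $2^J$ specialists. One slot in each group is *marked*.

There are also $m$ left *crews* and $m$ right crews. A crew has $k$ *positions*, numbered by $[k]$, and one bundle of $2^h$ specialists for each $T\in\mathcal T$. All bundles are disjoint. Each left crew is given $K$ groups of its own, and its positions are identified with their slots. A *wiring* is a bijection between the slots and the positions of the right crews. Given a wiring, each slot has a position in exactly two crews.

The examples come in three stages.

1. For each slot, play the following bundles together $\ell$ times: its main bundle, and in each of its two crews every bundle whose set $T$ contains the slot's position.

2. For each crew, play all its bundles together $h-D\ell$ times. For each group, play its $\Lambda$ main bundles together $J-\ell$ times. Every bundle is now down to its survivor.

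3. For each group in turn, present the *script* of its marked slot.

The scripts of a group are computed on copies of the learner, starting from the state it has when that group's turn arrives. Begin with the $\Lambda$ survivors of the group's main bundles. When $j\ge1$ of them remain, form a bundle from the first $2^{\lfloor\log j\rfloor}$ and play it to the end against a fresh copy. The resulting examples are the script of the slot whose specialist survives. Remove that specialist and repeat with the other $j-1$.

The learner errs on every example of a slot's script, while that slot's survivor is awake and correct throughout. The script lengths are $\lfloor\log j\rfloor$ for $j=1,\dots,\Lambda$. Their maximum is $\ell$, and their average is
$$\frac{(\ell-2)2^\ell+2+\ell}{2^\ell}>\ell-2. \tag{4}$$

**LEMMA 2** *At most $n$ specialists are awake on each example. If stage 3 has at least $mK(\ell-2)$ examples, then the learner makes at least $m(K+2)(\mu+2)$ mistakes.*

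**Proof:** By (3), at most $2^J+2N2^h\le2^{J+1}\le n$ specialists are awake in stage 1. Each main bundle enters stage 2 with $2^{J-\ell}$ members, so at most $2^J$ specialists are awake in stages 2 and 3.

Every example is a mistake. The number of examples in the first two stages is $m$ times
$$k\ell+2(h-D\ell)+K(J-\ell)=(K+2)J-6K-(K/L+4)\ell\ \ge\ (K+2)J-8K.$$
With stage 3, the total is at least
$$m\big[(K+2)J+K(\ell-10)\big]\ge m(K+2)(J+\ell-11).$$
Now apply (3). □

### 4.3. A lower bound for fractional explanations

**THEOREM 4** *For all sufficiently large $n$ and all $r\ge\log^2n$, every deterministic learner makes at least*
$$r(\log n+\log\log n-5\log\log\log n)$$
*mistakes on some sequence with a fractional explanation of size at most $r$.*

**Proof:** Take $m=\lfloor r/(K+2)\rfloor$. Wire the $j$-th right crew to the same slots as the $j$-th left crew, in the same order. When a group's turn comes in stage 3, mark the slot whose script has length $\ell$. By Lemma 2, the number of mistakes is at least $(r-K-2)(\mu+2)$. This is at least $r\mu$, since $r\ge\log^2n$ and $n$ is large.

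Give weight 1 to the survivor of each marked slot. These specialists never err. They cover stage 3, the group examples of stage 2, and the examples of the marked slots in stage 1.

In each crew, let $H$ consist of $K_0$ of its $K$ marked positions. Give the survivor of bundle $T$ a weight equal to the probability that $T$ is the first member of $\mathcal T$ containing $Y_H$. These survivors never err either. Their weights add up to 1, which covers the crew's examples in stage 2. By Lemma 1, each stage 1 example of an unmarked slot receives weight at least $1/2$ from each of its two crews.

We thus have a fractional explanation of size $m(K+2)\le r$. □

### 4.4. A lower bound for polynomial-time learners

A Boolean predicate $P$ is *pairwise uniform* if some distribution on its satisfying inputs makes every two coordinates independent fair bits. An *instance* on $\nu$ variables is a list of constraints, each applying $P$ to a tuple of literals. A *random instance of density $\Delta$* has $\Delta\nu$ constraints, with all literals chosen independently and uniformly.[1]

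**HYPOTHESIS** *Let $P$ be a pairwise uniform Boolean predicate, and let $\epsilon,\Delta>0$ be constants. No randomized polynomial-time algorithm has both of the following properties:*

- *It never rejects an instance in which some assignment satisfies at least a $1-\epsilon$ fraction of the constraints.*
- *It rejects a random instance of density $\Delta$ with probability $1-o(1)$ as $\nu\to\infty$.*

This is the pairwise uniform case of the hypothesis of Barak et al. (2013), stated for randomized algorithms. Their hypothesis generalizes that of Feige (2002). Kothari et al. (2017) prove the corresponding statement for sum-of-squares algorithms, even of degree linear in $\nu$. The method of turning a learner into a refutation algorithm is due to Daniely et al. (2014).

We call a learner *polynomial-time* if its time per example is polynomial in $r$ and in the length of its input so far. It may be told $r$, and both the learner and the polynomial may depend on $n$.

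**THEOREM 5** *(The price of efficiency) Assume the Hypothesis, and fix any sufficiently large $n$. No deterministic polynomial-time learner can guarantee, for every $r$, at most*
$$r(\log n+\log\log n-5\log\log\log n)$$
*mistakes on all sequences with an explanation of size at most $r$.*

**Proof:** Suppose that such a learner exists. We run it under its time limit and treat a failure to answer as the prediction 0, so that it is defined on all sequences. Since $n$ is fixed, $\mathcal T$ and the parameters in (3) are constants.

*The predicate.* For $H\subseteq[k]$ of size $K_0$ and $z\in\{0,1\}^k$, let $P_H(z)$ say that $\{s\notin H:z_s=1\}$ is contained in a member of $\mathcal T$. This predicate is pairwise uniform: use the indicator of $Y_H$ outside $H$ and independent fair bits on $H$. Let $P$ be the conjunction of all the $P_H$, each on its own $k$ coordinates. The product of these distributions shows that $P$ is pairwise uniform too.

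Take $\epsilon=1/(4kJ)$ and any even $\Delta\ge768kJ^2$.

*The algorithm.* Given an instance with $2m=\Delta\nu$ constraints, assign one constraint to each crew and proceed as follows.

1. Mark a uniformly random slot in each group. This marks $K$ positions in each left crew. Mark each position of each right crew independently with probability $1/\Lambda$. Call a crew *short* if it has fewer than $K_0$ marks.

2. For each crew, let $H$ be its first $K_0$ marked positions, or $[K_0]$ if it is short. Write on its $k$ positions the literals to which its constraint applies $P_H$.

3. Call a slot and a right position *compatible* if both are marked, or if both are unmarked and they carry opposite literals. Put the right positions in uniformly random order. Let each slot in turn take the first unused compatible position, if there is one. Then pair the leftover slots with the leftover positions in order. This defines the wiring.

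4. Call a slot *bad* if it was left over or its right crew is short. Run the adversary of Section 4.2 against the learner, giving the learner the parameter $r=m(K+2)+\lfloor m/J\rfloor$.

5. Reject if there are at most $m/(2J)$ bad slots and the learner makes more than $\mu r$ mistakes.

The simulation uses $O(m)$ specialists and examples, so it takes polynomial time.

*Nearly satisfiable instances are never rejected.* Suppose that an assignment violates at most $2\epsilon m$ constraints, and that there are at most $m/(2J)$ bad slots. We construct an explanation of size at most $r$.

Take the survivor of every marked slot. From each crew whose constraint is satisfied, take the survivor of a bundle $T$ that witnesses $P_H$. From each other crew, take any one survivor. These $m(K+2)$ specialists never err. They cover stages 2 and 3, and the marked slots in stage 1.

Consider an unmarked slot that is not bad and whose two crews have satisfied constraints. Both of its positions are unmarked, so each lies outside its crew's set $H$. They carry opposite literals, one of which is true. The set $T$ chosen in the crew with the true literal therefore contains the position, and its survivor covers the slot's examples.

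At most $m/(2J)+2\epsilon mk=m/J$ slots remain. By Lemma 1, every position belongs to some member of $\mathcal T$, so each remaining slot can be covered by one more crew survivor. The resulting explanation has size at most $r$. Hence the learner makes at most $\mu r$ mistakes, and we do not reject.

*Random instances have few bad slots.* Call a position's literal, together with whether it is marked, its *tag*. The sets $H$ depend only on the marks. So in a random instance the written literals are independent and uniform, and independent of the marks. In particular, the right tags are independent and identically distributed, and independent of the left tags.

Compatibility divides each side into $2\nu+1$ corresponding classes. The two sizes of class $c$ are independent. They have a common mean $b_c$ and variance at most $b_c$ each, and $\sum_cb_c=mk$. The number of leftover slots in a class is at most the absolute difference of its two sizes. So the expected number of leftover slots is at most
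$$\sum_c\sqrt{2b_c}\le\sqrt{2(2\nu+1)mk}\le m\sqrt{12k/\Delta}\le\frac m{8J}.$$
The distribution of this number does not depend on which slots are marked. With those marks fixed, changing one tag changes the number by at most 1. Its variance is therefore $O(m)$, by the Efron–Stein inequality.

The right crews are short independently. By a Chernoff bound, each is short with probability at most $e^{-K/(2L^2)}=e^{-4L}\le J^{-5}$. The number of slots wired to short crews thus has mean at most $mkJ^{-5}\le m/(8J)$, and variance $O(m)$. By Chebyshev's inequality, there are at most $m/(2J)$ bad slots with probability $1-o(1)$.

*Random instances cause many mistakes.* We claim that the wiring is independent of the marked slots. Fix all the left tags. Since the right tags are independent and identically distributed, the sequence of tags read in the random order is independent of the order itself. That sequence determines which place in the order each slot takes. Composing with the uniformly random order gives a uniformly random wiring, whatever the left tags were. This proves the claim.

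Stages 1 and 2 depend only on the wiring and the learner. The scripts of a group depend, in addition, only on the marks of earlier groups. Given all of these, the group's own marked slot is still uniform. The lengths of the $mK$ scripts presented are therefore independent, each distributed as $\lfloor\log j\rfloor$ for $j$ uniform in $[\Lambda]$.

By (4) and the law of large numbers, stage 3 has at least $mK(\ell-2)$ examples with probability $1-o(1)$. In that case Lemma 2 and $\mu\le2J$ show that the number of mistakes is at least
$$m(K+2)(\mu+2)\ >\ m(K+2)\mu+2m\ \ge\ \mu r.$$
So a random instance is rejected with probability $1-o(1)$, contrary to the Hypothesis. □

## 5. Summary and conclusions

When $n$ is a power of two, each relevant specialist costs exactly $\log n$ mistakes. This is what it would cost if the learner were handed $r$ separate pools of $n$ experts, so the unbounded pool and the overlap between specialties cost nothing in information. They do have a computational cost. Under the random CSP hypothesis, the best polynomial-time rate is $\log n+(1-o(1))\log\log n$ mistakes per relevant specialist, and a one-line Winnow update attains it.

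Several questions remain. For other values of $n$, the two sides of Theorem 1 differ by less than $r$. Theorems 4 and 5 concern deterministic learners and very large $n$, and they leave a gap of $O(r\log\log\log n)$. It would also be interesting to derive Theorem 5 from a weaker assumption. Finally, we have treated only infallible specialists. Winnow-Specialist recovers quickly from an occasional error by a relevant rule, and our algorithms would need softer updates to do the same.

## Notes

1. One may instead require distinct variables within each constraint. For constant arity and density, this conditions on an event whose probability is bounded away from zero, so the proof of Theorem 5 applies to that model as well.

## References

Alon, N., Goldreich, O., and Mansour, Y. (2003). Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters*, 88(3):107–110.

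Barak, B., Kindler, G., and Steurer, D. (2013). On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. In *Proceedings of the 4th Conference on Innovations in Theoretical Computer Science*.

Berge, C. (1989). *Hypergraphs: Combinatorics of Finite Sets*. North-Holland.

Blum, A. (1992). Learning boolean functions in an infinite attribute space. *Machine Learning*, 9:373–386.

Blum, A. (1997). Empirical support for Winnow and Weighted-Majority algorithms: Results on a calendar scheduling domain. *Machine Learning*, 26:5–23.

Blum, A., Hellerstein, L., and Littlestone, N. (1995). Learning in the presence of finitely or infinitely many irrelevant attributes. *Journal of Computer and System Sciences*, 50(1):32–40.

Blum, A. and Mansour, Y. (2007). From external to internal regret. *Journal of Machine Learning Research*, 8:1307–1324.

Daniely, A., Linial, N., and Shalev-Shwartz, S. (2014). From average case complexity to improper learning complexity. In *Proceedings of the 46th ACM Symposium on Theory of Computing*.

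Feige, U. (2002). Relations between average case complexity and approximation complexity. In *Proceedings of the 34th ACM Symposium on Theory of Computing*.

Freund, Y., Schapire, R., Singer, Y., and Warmuth, M. (1997). Using and combining predictors that specialize. In *Proceedings of the 29th ACM Symposium on Theory of Computing*.

Jukna, S. (2011). *Extremal Combinatorics*. Springer, second edition.

Karp, R. and Luby, M. (1983). Monte-Carlo algorithms for enumeration and reliability problems. In *Proceedings of the 24th IEEE Symposium on Foundations of Computer Science*.

Kothari, P., Mori, R., O'Donnell, R., and Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. In *Proceedings of the 49th ACM Symposium on Theory of Computing*. arXiv:1701.04521.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318.

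Mourtada, J. and Maillard, O.-A. (2017). Efficient tracking of a growing number of experts. In *Proceedings of the International Conference on Algorithmic Learning Theory*, pages 517–539.
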